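# Honest Intervals from Untrusted Sources in Dense Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer learning interval is honest if it covers the target coefficient whether or not the sources resemble the target. We determine how short such an interval can be in Gaussian linear regression without sparsity. The covariance matrices are unknown with spectra in a fixed interval, the number of sources is fixed, the sample sizes grow at least proportionally to the dimension $p$, and the target has fewer than $p$ observations. Each source differs from the target by a coefficient term and a design term, the latter being the relative entropy between the covariate laws. Let $D$ be the smallest level at which the sources with design term at most $D$ raise the limiting ratio of pooled sample size to $p$ above one, the boundary ratio being excluded. The optimal worst-case length is $p^{-1/2}$ times a factor whose logarithm is, up to additive and multiplicative constants, $\log p/\log(e+\log p/D)$. This holds however large or small the coefficient terms are, and one interval attains it without knowing $D$ or which sources to use. Root-$n$ length is therefore attainable exactly when $D$ is polynomially small, and length $p^{-1/2+o(1)}$ exactly when $D=o(\log p)$. For very large sources and a common design bound between these two thresholds we also find the sharp constant, which a vanishing contrast only halves. The interval extrapolates a path of weighted pooled regressions to the target, and a positivity property of that path certifies the extrapolation error.

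Keywords: covariate shift; degrees of freedom; honest confidence intervals; moment problem; power prior; proportional asymptotics; source selection; transfer learning.

## 1 Introduction

Let a target study supply $n_0$ observations on $p>n_0$ covariates, with regression coefficient $\boldsymbol\beta$. Let $K$ sources supply $n_1,\dots,n_K$ observations on the same covariates, with coefficients $\mathbf w^{(k)}$. We want an interval for one coordinate, $\beta_1$. Nothing is sparse, so the target cannot be fitted alone. We do not know which sources resemble the target, so we ask for coverage whatever their coefficients and covariances are, and for a short interval when they happen to be useful.

There are two ways of saying which sources should be useful. Li et al. (2022) ask that the contrast $\boldsymbol\delta^{(k)}=\boldsymbol\beta-\mathbf w^{(k)}$ be small. Polson and Zantedeschi (2026) propose exchangeability with the target instead. They show that, at equal noise variances, the relative entropy from source $k$ to the target is the sum of

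$$I_k^{\rm coef}=\frac{(\boldsymbol\delta^{(k)})^\top\Sigma_k\boldsymbol\delta^{(k)}}{2\sigma_0^2},\qquad I_k^{\rm des}=\mathrm{KL}\big(P_{x^{(k)}}\,\|\,P_{x^{(0)}}\big). \tag{1}$$

Contrast methods see only the first term. Those authors single out the separation of the two as the main open problem in the area. They also regard carrying doubt about the sources into the target intervals as the central commitment of Bayesian source selection.

We separate the two terms by finding what each does to the length of an interval that accounts fully for that doubt. The design term determines the length. The coefficient term moves a constant in the exponent by a factor of at most two.

### 1.1 Contributions

All four claims concern the Gaussian model of Section 2, with bounded spectra, fixed $K$ and $n_0/p$ tending to a limit in $(0,1)$.

(i) *Untrusted sources can restore root-$n$ inference.* Suppose some unknown set of sources has the target's covariate law, up to a polynomially small design term, and brings the limiting ratio of pooled sample size to $p$ above one. Then an honest interval has length of order $n_0^{-1/2}$ (Theorem 5). Those sources may have unrelated coefficients, and each may have fewer than $p$ observations. From the target alone, the worst-case length is larger by a power of $p$.

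(ii) *One number governs the length.* We give matching upper and lower bounds at every level of covariate shift (Theorem 1). The exponent of the root-$n$ rate survives $o(\log p)$ nats of shift and no more. For very large sources we identify the leading constant below that threshold (Corollary 2).

(iii) *A zero contrast is not enough.* If sources share the target's coefficients exactly, but their design terms may reach order $\log p$, every honest interval loses a power of $p$. This holds even with unlimited source data (Theorem 6). An interval that concentrates at the root-$n$ scale whenever the contrasts vanish has worst-case coverage tending to zero (Corollary 7).

(iv) *The pooled path certifies its own extrapolation.* Weighted least squares estimates a population regression whose weights are the observed residual degrees of freedom (Proposition 3). Along a path of weights this regression is the transform of a positive matrix measure. Positivity bounds the error of continuing the path to the target, with no assumption that the designs agree (Proposition 4).

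### 1.2 Related work and outline

Tian and Feng (2023) construct transfer intervals under sparsity after estimating the informative set. Jamshidian and Telesca (2025) average credible intervals over that set. Limits on adaptation for honest intervals go back to Low (1997) and, in sparse regression, to Cai and Guo (2017). For transfer learning, Meng and Li (2026) study the limits of honest inference with heterogeneous sources, and Chakraborty and Maity (2026) study the cost of adapting to unknown source biases in estimation. Zhang et al. (2026) construct bias-aware intervals assisted by an external model. We are not aware of an earlier determination of honest length as a function of the design term.

In dense regression, Chen et al. (2024) obtain root-$n$ inference for a coefficient when the covariance is known, or when it is unknown and the sample covariance is invertible. A trusted source with the target's design and enough observations supplies that information. Our point is that trust is unnecessary, and we measure how wrong the design may be. For a single sample with unknown covariance and $p>n$, Kong and Valiant (2018) give polynomial approximation estimators and lower bounds for the noise variance. Lu (2026) studies the minimax rate for a linear functional in the proportional regime. With no sources our lower bound concerns that problem, and we claim no priority for this special case.

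Several of our tools are borrowed. Weighting studies is the power prior of Ibrahim and Chen (2000). Working in the residual space of the pooled design is the idea behind complementary sketching (Gao and Wang, 2022). Proposition 3 is a deterministic equivalent of a familiar kind (Knowles and Yin, 2017), with a degrees-of-freedom correction in the spirit of Bellec and Zhang (2022). Testing a positive measure against squared polynomials is classical in the moment problem (Karlin and Studden, 1966) and is used for sparse recovery by de Castro and Gamboa (2012).

Section 2 gives the model and Section 3 the main theorem. Section 4 constructs the interval and Section 5 gives the lower bound. Section 6 draws conclusions and lists what remains open. Proofs are in the appendix.

## 2 Setup

### 2.1 The model

Study $k=0,\dots,K$ consists of $n_k$ independent copies of $(x,y)\sim\mathcal N(0,\Gamma_k)$ in $\mathbb R^{p+1}$, and the studies are independent. Equivalently, $x\sim\mathcal N(0,\Sigma_k)$ and $y\mid x\sim\mathcal N(x^\top\mathbf w^{(k)},\sigma_k^2)$, with $\mathbf w^{(0)}=\boldsymbol\beta$. For a fixed $\kappa>1$ the parameter space is

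$$\Theta=\big\{\theta=(\Gamma_0,\dots,\Gamma_K):\ \kappa^{-1}I\preceq\Gamma_k\preceq\kappa I\text{ for all }k\big\}.$$

It imposes no relation between the studies. On $\Theta$ we have $\|\boldsymbol\beta\|\le\kappa^2$, and $I_k^{\rm des}$ is within constant factors of $\|\Sigma_k-\Sigma_0\|_F^2$. By rotation, everything below applies to any fixed unit linear functional of $\boldsymbol\beta$.

We fix $K$ and let $p\to\infty$ with

$$n_0/p\to\phi_0\in(0,1),\qquad n_k/p\to\phi_k\in(0,\infty]\quad(k\ge1).$$

For $S\subseteq\{1,\dots,K\}$ put $\phi_S=\sum_{k\in S}\phi_k$. Call $S$ *admissible* if $\phi_0+\phi_S>1$. We assume that $\phi_0+\phi_S\neq1$ for every $S$.

### 2.2 Honest length

Fix $\alpha\in(0,1/3)$. An interval $J$ is *honest* if $P_\theta(\beta_1\in J)\ge1-\alpha$ for every $\theta\in\Theta$. Its length is judged on the smaller classes

$$\Theta(B,\mathbf d)=\big\{\theta\in\Theta:\ I_k^{\rm coef}\le B,\ I_k^{\rm des}\le d_k,\ k=1,\dots,K\big\}.$$

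The bounds $B,d_k\in[0,\infty]$ may depend on $p$, and they do not restrict the target's own law. Let $L^\star(B,\mathbf d)$ be the infimum of the numbers $L$ for which some honest $J$ satisfies $P_\theta(|J|\le L)\ge1-\alpha$ throughout $\Theta(B,\mathbf d)$.

## 3 The length of an honest interval

Define the *bottleneck design term*

$$D=\min_{S\text{ admissible}}\ \max_{k\in S}d_k, \tag{2}$$

with $D=\infty$ if no set is admissible. To compute it, rank the sources by design term and admit them until the pool is admissible. Put

$$H=p^{1/2}\max\big\{(B\wedge1)^{1/2},\,p^{-1/4}\big\},\qquad \Psi=\frac{\log H}{\log(e+\log p/D)}, \tag{3}$$

with $\Psi=0$ when $D=0$. Whatever $B$ is, $\frac14\log p\le\log H\le\frac12\log p$.

**Theorem 1 (Honest length).** *In the setting of Section 2 there are $c,C>0$, depending only on $\alpha$, $\kappa$ and the ratios $\phi_k$, such that for all large $p$ and all $B,\mathbf d$,*

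$$c\,e^{c\Psi}\ \le\ \sqrt p\;L^\star(B,\mathbf d)\ \le\ C\,e^{C\Psi}. \tag{4}$$

*A single honest interval attains the upper bound for all $B$ and $\mathbf d$.*

**Corollary 2 (Thresholds and the sharp constant).** *For any sequences $B$ and $\mathbf d$:*

(a) *$L^\star=O(p^{-1/2})$ if and only if $D\le p^{-c}$ for some $c>0$ and all large $p$.*

(b) *$L^\star=p^{-1/2+o(1)}$ if and only if $D=o(\log p)$.*

(c) *Suppose every $d_k$ equals $D$, some $\phi_k=\infty$, and $p^{-o(1)}\le D=o(\log p)$. Then*

$$\log\big(\sqrt p\,L^\star\big)=(1+o(1))\,\Psi\,\log(p/n_0). \tag{5}$$

For example, with one nat of covariate shift, a very large source and no restriction on the contrast,

$$L^\star=p^{-1/2}\exp\Big\{\big(\tfrac12+o(1)\big)\log\frac p{n_0}\cdot\frac{\log p}{\log\log p}\Big\}.$$

If the contrast is exactly zero, $\frac12$ becomes $\frac14$.

The ordering of the two terms is a consequence of distrust. If an admissible pool were *known* to have zero contrasts, pooled least squares would be root-$n$ consistent under any designs in $\Theta$. Without that knowledge the target must check the pool, and the precision of the check depends on the designs.

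## 4 An interval that checks its sources

We may discard source observations, so in this section every $\phi_k$ is finite. An infinite ratio is replaced by a large constant.

### 4.1 The pooled path

Write $x=(x_1,u)$ with $u\in\mathbb R^q$, $q=p-1$, and put $v=(x_1,y)$. For a symmetric matrix $\Gamma$, possibly complex, let

$$\mathcal M(\Gamma)=\Gamma_{vv}-\Gamma_{vu}\Gamma_{uu}^{-1}\Gamma_{uv}.$$

This is the $2\times2$ residual covariance of $v$ given $u$, and $\beta_1=\mathcal M(\Gamma_0)_{12}/\mathcal M(\Gamma_0)_{11}$.

Fix an admissible $S$. Let $N_S=\sum_{k\in S}n_k$, $\pi_k=n_k/N_S$ and $\Gamma_S=\sum_{k\in S}\pi_k\Gamma_k$. The *pooled path* is

$$M(z)=\mathcal M\big(z\Gamma_0+(1-z)\Gamma_S\big).$$

The target sits at $z=1$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\Gamma_{S,uu}^{-1}\Gamma_{0,uu}$, and put $\zeta_i=1-\lambda_i$. Appendix A.2 shows that

$$M(z)=zM(1)+(1-z)M(0)+z(1-z)\int\frac{\mu(d\zeta)}{1-z\zeta}, \tag{6}$$

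where $\mu$ is a positive semidefinite matrix measure supported on the $\zeta_i$.

Formula (6) gives the two kinds of discrepancy different roles. Differences in regression coefficients set the mass of $\mu$. Differences in design set its support. When the designs agree, $\mu$ is an atom at zero and the path is a parabola, however large the contrast.

### 4.2 What weighted least squares estimates

Stack the $N=n_0+N_S$ observations from the target and the pool into $U\in\mathbb R^{N\times q}$ and $V\in\mathbb R^{N\times2}$. With $\varphi_0=n_0/q$ and $\varphi_S=N_S/q$, give the target rows and the pool rows the weights

$$t_0=\frac z{\varphi_0-z},\qquad t_S=\frac{1-z}{\varphi_S-1+z}. \tag{7}$$

Let $T$ be the diagonal matrix of weights, and define

$$R=T-TU(U^\top TU)^{-1}U^\top T,\qquad \widehat M(z)=V^\top RV,\qquad r_k(z)=\sum_{i\in\text{study }k}R_{ii}.$$

For positive weights this is a power prior fit, and $r_k$ is the weighted residual degrees of freedom of study $k$. A positive target weight requires $z<\varphi_0<1$, so no such fit reaches the target. We allow complex $z$ in the disc

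$$\mathbb D_S=\Big\{z:\frac{|z|^2}{\phi_0}+\frac{|1-z|^2}{\phi_S}<1\Big\},$$

which is nonempty exactly because $S$ is admissible. Transposes never include conjugation.

**Proposition 3 (Degrees of freedom are the weights).** *Let $E\subset\mathbb D_S\setminus\mathbb R$ be compact. For all large $p$ and every $\theta\in\Theta$,*

$$\mathbb E\sup_{z\in E}\Big\|\widehat M(z)-\mathcal M\Big(\sum_{k\in S\cup\{0\}}r_k(z)\Gamma_k\Big)\Big\|^2\le Cp. \tag{8}$$

*Put $r_0^\circ=qz$ and $r_k^\circ=q(1-z)\pi_k$ for $k\in S$. If $I_k^{\rm des}\le D$ for all $k\in S$, then also*

$$\mathbb E\sup_{z\in E}\|r(z)-r^\circ(z)\|^2\le Cp(1+D). \tag{9}$$

Inequality (8) needs no similarity between the studies and will supply coverage. Inequality (9) is used only for length.

### 4.3 Extrapolating to the target

The disc has centre $z_*=\phi_0/(\phi_0+\phi_S)$. Its radius $\rho$ satisfies

$$\Lambda_S:=\log\frac{(1-z_*)^2}{\rho^2}=\log\frac{\phi_S}{\phi_0(\phi_0+\phi_S-1)}>0. \tag{10}$$

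For an even integer $h\geq 2$ put

$$\omega(z)=1+2\Big(\frac{z-z_*}{\rho}\Big)^h,\qquad E_S=\{z:|\omega(z)|\le\tfrac12\}.$$

Since $\omega\ge1$ on the real line, $E_S$ is a compact subset of $\mathbb D_S\setminus\mathbb R$.

Let $\widehat\Theta$ be the set of $\theta'\in\Theta$ such that, for every admissible $S$,

$$\sup_{z\in E_S}\Big\|\widehat M(z)-\mathcal M\Big(\sum_kr_k(z)\Gamma_k'\Big)\Big\|\le C_*\sqrt p. \tag{11}$$

Our interval $J$ is the convex hull of $\{\beta_1(\theta'):\theta'\in\widehat\Theta\}$. By (8) and Markov's inequality, a constant $C_*$ can be chosen so that $P_\theta(\theta\in\widehat\Theta)\ge1-\alpha/2$ on $\Theta$. Hence $J$ is honest.

**Proposition 4 (Certified extrapolation).** *Let $\theta,\theta'\in\Theta$ have paths $M,M'$ with $\sup_{E_S}\|M'-M\|\le\eta$, where $\eta\ge p^{-1/2}$. Suppose $\theta$ satisfies $I_k^{\rm coef}\le B$ and $I_k^{\rm des}\le D$ for $k\in S$. Then for every $\vartheta\in(0,1/4]$,*

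$$|\beta_1'-\beta_1|\le\eta\,\exp\Big\{C\Big(1+\frac D{\vartheta^2}\Big)+\Big(\frac{\Lambda_S}2+\frac3h\Big)\frac{\log H}{\log(1/(2\vartheta))}\Big\}. \tag{12}$$

The competitor $\theta'$ may have any design term. The proof finds a nonnegative function whose integral against the true measure $\mu$ is small and can be read off the path on $E_S$. Its integral against $\mu'$ must then be small too. Since $\mu'$ is positive, this cannot come from cancellation.

**Theorem 5 (Upper bound).** *For every $\varepsilon>0$ there are $h$ and $c,C>0$ such that the following holds for large $p$. The interval $J$ is honest. If $S$ is admissible and $\theta$ satisfies $I_k^{\rm coef}\le B$ and $I_k^{\rm des}\le D\le c\log p$ for $k\in S$, then with probability at least $1-\alpha$,*

$$|J|\le Cp^{-1/2}\exp\{(\Lambda_S+\varepsilon)\Psi\}. \tag{13}$$

*The sources outside $S$ are unrestricted.*

## 5 What hidden covariate shift can do

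Let $S_-=\{k:d_k<D\}$ and $\phi_-=\phi_0+\phi_{S_-}$. By (2), $S_-$ is not admissible, so $\phi_-<1$.

**Theorem 6 (Lower bound).** *There is $c>0$ such that $\sqrt p\,L^\star(B,\mathbf d)\ge ce^{c\Psi}$ for all large $p$ and all $B,\mathbf d$. Moreover, for every $\varepsilon>0$ there is $c'>0$ such that, when $D\le c'\log p$ and $p$ is large,*

$$\sqrt p\,L^\star(B,\mathbf d)\ge c'\exp\big\{\big(\log(1/\phi_-)-\varepsilon\big)\Psi\big\}. \tag{14}$$

*Both bounds hold even if the laws of the sources outside $S_-$ are revealed.*

The construction hides $2m$ weak directions in the target's precision matrix. We give them a prior under which they are exactly Gaussian given the observed design. Coefficients built from these directions then have a conditional covariance that is a rational function of the realized Gram matrix. When the sample is smaller than $p$, such a function can imitate a change in $\beta_1$. Each additional pair of directions improves the imitation by a constant factor, and the design term limits how many pairs can be afforded.

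**Corollary 7 (Contrast-based concentration is not honest).** *Let $J$ be any interval, credible or otherwise. Suppose that for some $L_p=p^{-1/2+o(1)}$ we have $P_\theta(J\subseteq[\beta_1-L_p,\beta_1+L_p])\to1$ uniformly over the $\theta\in\Theta$ at which all contrasts vanish. Then $\inf_{\theta\in\Theta}P_\theta(\beta_1\in J)\to0$.*

## 6 Discussion

### 6.1 Which sources are informative

For honest inference in this model, the informative sources are those nearest the target in design, taken until the pooled sample exceeds $p$. This supports the insistence of Polson and Zantedeschi (2026) on the design term. It also shows that full exchangeability is more than is needed, since the order of the length does not depend on the coefficient term.

The gain requires treating the covariates as random. Given the target design, one can add to $\boldsymbol\beta$ a null vector of that design without changing the conditional law of the data. Such a vector can move $\beta_1$ by a constant, so intervals with design-conditional coverage cannot shrink. The situation resembles the one described by Robins and Ritov (1997).

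### 6.2 Recommendations

When the coefficients may be dense and the goal is an interval, rank sources by covariate similarity. Do not discard a source because its coefficients differ. Benchmarks should vary the source covariances, since simulations with a common design sit at $D=0$, the most favourable point of (4).

*What we have not shown.* Honesty is over Gaussian studies with a known spectral bound, not over arbitrary data sets. The number of sources is fixed, and pooled ratios equal to one are excluded. The constants in (13) and (14) agree only in the limit of large sources. When $D$ is of order $\log p$ or larger, we prove a polynomial loss but do not find its exponent. The bounds are worst cases over the classes $\Theta(B,\mathbf d)$, and particular parameters may be easier. We have not calibrated $C_*$ numerically or analysed the computation of $J$. Whether a posterior credible interval can attain (4) is open.

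## A Proofs

Constants $c,C$ may change from line to line. They may depend on $\alpha$, $\kappa$, the ratios, $h$, $\varepsilon$ and the compact set in use, but not on $p$, $B$, $\mathbf d$ or $\theta$. Matrix norms without a subscript are operator norms.

### A.1 Proposition 3

It suffices to prove (8) and (9) pointwise, uniformly over a compact neighbourhood of $E$ in $\mathbb D_S\setminus\mathbb R$. The quantities inside the norms are holomorphic in $z$, so the mean value inequality then bounds their suprema. Put $z_0=z$, $z_S=1-z$, and $t_k=t_S$ for $k\in S$.

*Step 1: the weights lie in a sector.* Since $1/t_a=\varphi_a/z_a-1$,

$$\sum_{a\in\{0,S\}}\frac{|z_a|^2}{\varphi_a}\cdot\frac1{t_a}=1-\sum_a\frac{|z_a|^2}{\varphi_a}\ge c.$$

The imaginary parts of $1/t_0$ and $1/t_S$ have opposite signs and are bounded away from zero, and their moduli are bounded. These two numbers therefore span a closed convex sector $\mathcal S$ of opening at most $\pi-c$ that contains $1$. It also contains $1/(t_0t_S)$, whose argument is the sum of two arguments of opposite sign.

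Choose $|\varsigma|=1$ with $\mathrm{Re}(\varsigma s)\ge c|s|$ on $\mathcal S$. Then $\mathrm{Re}(\bar\varsigma t_a)\ge c$, and

$$|s+s'|\ge c(|s|+|s'|)\qquad(s,s'\in\mathcal S). \tag{15}$$

*Step 2: deterministic bounds.* A complex symmetric matrix $X$ with $\mathrm{Re}\,X\succeq cI$ and $\|X\|\le C$ has $\|X^{-1}\|\le1/c$ and $\mathrm{Re}\,X^{-1}\succeq(c/C^2)I$. Put $G=(U^\top TU)^{-1}$ and $A=GU^\top T$. Applying this fact in an orthonormal basis of the column space of $U$ gives

$$\|R\|\le C,\qquad\|A\|\le C/s_{\min}(U),\qquad\|G\|\le C/s_{\min}(U)^2.$$

Let $Q$ be an orthonormal basis of the orthogonal complement of that space. Then $R=Q(Q^\top T^{-1}Q)^{-1}Q^\top$, because both sides annihilate $U$ and send $T^{-1}Q$ to $Q$. Hence $\mathrm{Re}(\bar\varsigma R)\succeq cQQ^\top$. Since $N-q\ge cp$, the vector $r$ lies in the convex set

$$\mathcal R=\Big\{r:\ \mathrm{Re}(\bar\varsigma r_k)\ge0,\ \ \sum_k\mathrm{Re}(\bar\varsigma r_k)\ge cp,\ \ |r_k|\le Cp\Big\}.$$

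So does $r^\circ$, because $r_k^\circ=n_k/(1+1/t_k)$. For $r\in\mathcal R$ and any parameter in $\Theta$, the inverse of $\sum_kr_k\Gamma_{k,uu}$ has norm at most $C/p$. Differentiating the Schur complement shows that

$$r\mapsto\mathcal M\Big(\sum_kr_k\Gamma_k\Big)\ \text{ is $C$-Lipschitz on }\mathcal R. \tag{16}$$

*Step 3: the smallest singular value.* For a fixed unit vector $a$, the entries of $Ua$ are independent Gaussians with variance at least $1/\kappa$. Thus $P(\|Ua\|\le2\epsilon\sqrt N)\le(C\epsilon)^N$. Choose $\gamma>0$ with $(1+\gamma)q\le(1-\gamma)N$. A net of mesh $\epsilon^{1+\gamma}$, together with the Gaussian tail bound for $\|U\|$, gives for small $\epsilon$

$$P\big(s_{\min}(U)\le\epsilon\sqrt N\big)\le C^N\epsilon^{\gamma N}+\exp(-c\epsilon^{-2\gamma}N).$$

Hence $\sqrt p\,\|A\|$ and $p\|G\|$ have bounded moments of every fixed order for large $p$.

A perturbation $\dot U$ gives

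$$\dot R=-R\dot UA-A^\top\dot U^\top R,\qquad\dot A=G\dot U^\top R-A\dot UA. \tag{17}$$

These functions are smooth off the rank-deficient set, which has codimension $N-q+1$. The moment bounds therefore justify Gaussian integration by parts and the Poincaré inequality below. The gradient of $r_k$ has Frobenius norm at most $C\sqrt q\,\|A\|$. With $\bar r=\mathbb Er\in\mathcal R$, it follows that

$$\mathbb E\|r-\bar r\|^2\le C. \tag{18}$$

*Step 4: proof of (8).* Let $\bar\Gamma=\sum_k\bar r_k\Gamma_k$ and $\Xi=\bar\Gamma_{uu}^{-1}\bar\Gamma_{uv}$. The matrix $\Xi$ is deterministic and bounded. Let $f,f'$ be columns of $V-U\Xi$. Since $RU=0$, the corresponding entry of $\widehat M$ is $f^\top Rf'$.

For an observation $i$ in study $k$, put $c_k=\mathbb E(u_if_i)$ and $m_k=\mathbb E(f_if_i')$. By the choice of $\Xi$, we have $\sum_k\bar r_kc_k=0$, and $\sum_k\bar r_km_k$ is the corresponding entry of $\mathcal M(\bar\Gamma)$. Integration by parts in observation $i$, using (17), gives

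$$\mathbb E\big[f_i(Rf')_i\big]=\mathbb E\big[m_kR_{ii}-R_{ii}\,c_k^\top Af'-(A^\top c_k)_i(Rf')_i\big].$$

Let $\Pi_k$ be the coordinate projection on study $k$. Summing over $i$,

$$\mathbb E f^\top Rf'=\sum_k\bar r_km_k-\sum_k\mathbb E\big[(r_k-\bar r_k)\,c_k^\top Af'\big]-\sum_k\mathbb E\big[c_k^\top A\Pi_kRf'\big].$$

The last two sums are $O(1)$, by (18) and because $\|A\|\|f'\|$ has bounded moments.

By (17), the gradient of $f^\top Rf'$ with respect to the data has norm at most $C(\|f\|+\|f'\|+\|A\|\|f\|\|f'\|)$. Its variance is therefore $O(p)$. Thus $\mathbb E\|\widehat M-\mathcal M(\bar\Gamma)\|^2\le Cp$. Replacing $\bar r$ by $r$ through (16) and (18) proves (8).

*Step 5: proof of (9).* Put $\eta=\sqrt{(1+D)/p}$. We have $n_k-r_k/t_k=\sum_{i\in k}u_i^\top Ae_i$. Integration by parts with (17) gives

$$n_k-\bar r_k/t_k=\mathbb E\big[r_k\,\mathrm{tr}(\Gamma_{k,uu}G)\big]+O(\mathbb E\|A\|_F^2).$$

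The last term is $O(1)$. Also

$$|\mathrm{tr}\{(\Gamma_{k,uu}-\Gamma_{0,uu})G\}|\le C\sqrt{Dq}\,\|G\|.$$

With $g=\mathbb E\,\mathrm{tr}(\Gamma_{0,uu}G)=O(1)$, these bounds and (18) give

$$\bar r_k(1/t_k+g)=n_k+O(p\eta).$$

For a real vector $a$, we have $a^\top Ga=\sum_i\overline{T_{ii}}\,|u_i^\top Ga|^2\in\mathcal S$. Hence $g\in\mathcal S$, and (15) yields

$$\bar r_k=\frac{n_k}{1/t_k+g}+O(p\eta). \tag{19}$$

Now use the exact identity $\sum_kr_k/t_k=N-q$. Together with (19), it gives

$$O(\eta)=\sum_{a\in\{0,S\}}\frac{\varphi_a}{1+t_ag}-(\varphi_0+\varphi_S-1)=(1-g)\,\frac{1+(\varphi_0+\varphi_S-1)t_0t_S\,g}{(1+t_0g)(1+t_Sg)}.$$

The equality uses $\varphi_a/(1+t_a)=\varphi_a-z_a$. The denominator on the right is bounded. The numerator is bounded away from zero by (15), applied to $1/(t_0t_S)$ and $(\varphi_0+\varphi_S-1)g$. Thus $g=1+O(\eta)$. Then (19) gives $\bar r=r^\circ+O(p\eta)$, and (18) completes the proof. □

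### A.2 Formula (6) and Proposition 4

*The representation.* Let $\Xi_a=\Gamma_{a,uu}^{-1}\Gamma_{a,uv}$ for $a\in\{0,S\}$. Take $z\in(0,1)$ and $\xi\in\mathbb R^2$. Then $\xi^\top M(z)\xi$ is the minimum over $b\in\mathbb R^q$ of the mean square of $\xi^\top v-b^\top u$ under $z\Gamma_0+(1-z)\Gamma_S$.

Choose coordinates in which $\Gamma_{S,uu}=I$ and $\Gamma_{0,uu}=\mathrm{diag}(\lambda_i)$. Let $g_i^\top$ be the rows of $\Xi_0-\Xi_S$ in these coordinates. The minimization separates, and

$$\min_b\big\{z\lambda_i(g_i^\top\xi-b)^2+(1-z)b^2\big\}=\frac{z(1-z)\lambda_i(g_i^\top\xi)^2}{1-z\zeta_i}.$$

This proves (6), with $\mu$ placing mass $\lambda_ig_ig_i^\top$ at $\zeta_i$. Both sides are rational in $z$, so the identity extends to complex $z$. All nodes, for any parameter in $\Theta$, lie in $[1-\kappa^2,1-\kappa^{-2}]$.

Take $\xi_1=(1,0)^\top$ and $\xi_2=(-\beta_1,1)^\top$. Write $\mu_l=\xi_l^\top\mu\,\xi_l$ and $\mu_l'=\xi_l^\top\mu'\xi_l$, which are positive measures. The mass of $\mu_l$ is $\|\Gamma_{0,uu}^{1/2}(\Xi_0-\Xi_S)\xi_l\|^2$. Direct calculation gives

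$$(\Xi_0-\Xi_S)\xi_2=\Gamma_{S,uu}^{-1}\sum_{k\in S}\pi_k\big(\Sigma_k\boldsymbol\delta^{(k)}\big)_{-1},$$

where the subscript deletes the first coordinate. Consequently

$$\mu_1(\mathbb R)\le C,\qquad\mu_2(\mathbb R)\le C(B\wedge1),\qquad\sum_i\zeta_i^2\le CD. \tag{20}$$

Finally, $F=\xi_1^\top(M'-M)\xi_2$ satisfies $F(1)=M'(1)_{11}(\beta_1'-\beta_1)$, and $M'(1)_{11}\ge1/\kappa$. It suffices to bound $F(1)$.

*A nonnegative test function.* Let

$$P(z)=\prod_{i:\,|\zeta_i|>\vartheta}(1-z\zeta_i),$$

where the $\zeta_i$ are the nodes of $\theta$. Its degree $m$ is at most $CD/\vartheta^2$ by (20). We have $|P|\le C^m$ on $E_S$ and $P(1)\ge\kappa^{-2m}$. For integers $j$ with $hj\ge2m+5$, define

$$w_j(\zeta)=\frac{1-\zeta}{\zeta^4}\,\frac{P(1/\zeta)^2}{\omega(1/\zeta)^j},\qquad w_j(0)=0.$$

This function is nonnegative at every possible node, and it vanishes at the large nodes of $\theta$. Since $0<z_*,\rho<1$, we have $\omega(x)\ge(|x|/2)^h$ for real $x$. Hence, for $|\zeta|\le\vartheta$,

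$$w_j(\zeta)\le C^{m+1}(2\vartheta)^{hj-2m-4}.$$

For $l=1,2$, let $j_l$ be the smallest even integer such that

$$hj_l\ge2m+5,\qquad \mu_l(\mathbb R)\,(2\vartheta)^{hj_l-2m-4}\le\eta.$$

Then

$$\int w_{j_l}\,d\mu_l\le C^{m+1}\eta. \tag{21}$$

*Transferring the bound to $\theta'$.* The function $z(1-z)/(1-z\zeta)$ has residue $(1-\zeta)/\zeta^3$ at $z=1/\zeta$. These poles are real and so lie outside $E_S$. Apply the residue theorem in the exterior of $E_S$. The condition $hj_l\ge2m+5$ removes the contribution from infinity, and we obtain

$$\frac1{2\pi i}\oint_{\partial E_S}\frac{zP(z)^2}{\omega(z)^{j_l}}\,\xi_l^\top(M'-M)(z)\,\xi_l\,dz=-\int w_{j_l}\,d(\mu_l'-\mu_l).$$

On the contour $|\omega|=1/2$. With (21), this gives

$$\int w_{j_l}\,d\mu_l'\le C^{m+1}2^{j_l}\eta. \tag{22}$$

*Extrapolating.* Put $j=(j_1+j_2)/2$, so that $w_j=(w_{j_1}w_{j_2})^{1/2}$. The same contour calculation, now with an additional pole at $z=1$, gives

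$$\frac1{2\pi i}\oint_{\partial E_S}\frac{P(z)^2F(z)}{(z-1)\,\omega(z)^j}\,dz=-\frac{P(1)^2F(1)}{\omega(1)^j}-\int\frac{\zeta^2}{1-\zeta}\,w_j\;\xi_1^\top d(\mu'-\mu)\,\xi_2.$$

The left side has modulus at most $C^{m+1}2^j\eta$. On the right, $\zeta^2/(1-\zeta)$ is bounded. Both $\mu$ and $\mu'$ are positive semidefinite, so Cauchy-Schwarz applies to each. By (21) and (22), the last integral also has modulus at most $C^{m+1}2^j\eta$. Therefore

$$|F(1)|\le C^{m+1}\{2\omega(1)\}^j\eta.$$

By (10), $2\omega(1)\le8e^{h\Lambda_S/2}$. By (20), the definition of $H$, and $\eta\ge p^{-1/2}$,

$$hj\le2m+5+2h+\frac{\log H+C}{\log(1/(2\vartheta))}.$$

Since $\log 8<3$, these bounds give (12). □

### A.3 Theorem 5

Honesty was shown after (11). By (9), with probability at least $1-\alpha$ we have both $\theta\in\widehat\Theta$ and

$$\sup_{E_S}\|r-r^\circ\|\le C\sqrt{p(1+D)}.$$

On this event take any $\theta'\in\widehat\Theta$. Apply (11) to both parameters and replace $r$ by $r^\circ$ using (16). Since $\mathcal M(\sum_kr_k^\circ\Gamma_k)=qM(z)$, this gives

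$$\sup_{E_S}\|M'-M\|\le\eta:=C\sqrt{(1+D)/p}.$$

If $D=0$, let $\vartheta\to0$ in (12). Otherwise put $\chi=\log p/D$ and $\vartheta=\chi^{-1/2}\log\chi$. As $\chi\to\infty$,

$$\log(1+D)\le\frac D{\vartheta^2}=\frac{\log p}{\log^2\chi}=o(\Psi),\qquad\log\frac1{2\vartheta}=\big(\tfrac12+o(1)\big)\log(e+\chi).$$

Proposition 4 now bounds $|\beta_1'-\beta_1|$ by $Cp^{-1/2}\exp\{(\Lambda_S+6/h+o(1))\Psi\}$. Take $h\ge12/\varepsilon$, and require $\chi$ to exceed a sufficiently large constant. □

### A.4 Theorem 6 and Corollary 7

Give every source outside $S_-$ the fixed law $\mathcal N(0,I_{p+1})$. Give the target and the sources in $S_-$ a common law, so that they form one sample of size $n$ with $n/p\to\phi_-<1$. There are finitely many possible sets $S_-$, so the constants can be chosen uniformly. Let $\tau>0$ be a small constant.

*Reduction.* We construct two mixtures of data laws, $\mathbb P_0$ and $\mathbb P_1$, with total variation distance at most $C\tau+o(1)$. Under $\mathbb P_0$, the parameter lies in $\Theta(B,\mathbf d)$ with probability tending to one, and $\beta_1=0$. Under $\mathbb P_1$, it lies in $\Theta$ with probability tending to one, and $|\beta_1|=\epsilon$ is fixed.

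Suppose an honest interval has length at most $L$ with probability $1-\alpha$ on $\Theta(B,\mathbf d)$. Under $\mathbb P_0$, it then contains both values of $\beta_1$ and has length at most $L$ with probability at least $1-3\alpha-C\tau-o(1)>0$. Hence $L^\star\ge\epsilon$.

Comparing the standard Gaussian law with the law in which $y=\tau p^{-1/2}x_1+\mathcal N(0,1)$ gives $L^\star\ge\tau p^{-1/2}$. This settles every case in which $\Psi$ is bounded, including $D=0$.

*Step 1: a rational function.* Fix $\phi'\in(\phi_-,1)$, and put $b_\pm=(1\pm\sqrt{\phi'})^2$ and $\varrho=\phi'^{-1/2}$. Let $m\ge1$ and $\ell\ge1$, both to be chosen. Put $\ell_j=\ell(1+j/m)$ for $1\le j\le m$.

Let $\mathcal T$ be the Chebyshev polynomial of degree $m$ transferred to $[b_-,b_+]$. Then $|\mathcal T|\le1$ on that interval and $|\mathcal T(0)|\ge\varrho^m/2$. Partial fractions give

$$\psi(t):=\frac{\mathcal T(t)/\mathcal T(0)}{\prod_j(1+t/\ell_j)}=1-\sum_{j=1}^m\nu_j\frac t{t+\ell_j},\qquad\nu_j=\frac{\mathcal T(-\ell_j)/\mathcal T(0)}{\prod_{i\ne j}(1-\ell_j/\ell_i)}.$$

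The numerator of $\nu_j$ has modulus at most $(1+2\ell/b_-)^m$. Its denominator has modulus at least $(j-1)!\,(m-j)!/(2m)^{m-1}\ge(4e)^{-m}$. Hence, for a constant $C_0\ge e$,

$$\sup_{[b_-,b_+]}|\psi|\le2\varrho^{-m},\qquad\|\nu\|_1\le(C_0\ell)^m. \tag{23}$$

For a large constant $C_1$, choose

$$\ell=C_1\max\big\{1,\sqrt{\log p/D}\big\},\qquad m=\Big\lfloor\frac{\log H}{\log(C_0\varrho\ell)}\Big\rfloor-1. \tag{24}$$

If $m<1$, then $\Psi$ is bounded and we are done. Otherwise $1\le m\le\log p$.

*Step 2: hidden directions.* Let $U\in\mathbb R^{n\times q}$ and $a_1,\dots,a_m,a_1',\dots,a_m'\in\mathbb R^q$ have joint density proportional to

$$\exp\Big\{-\tfrac12\|U\|_F^2-\tfrac12\sum_j\big[a_j^\top(U^\top U+q\ell_jI)a_j+a_j'^\top(U^\top U+q\ell_jI)a_j'\big]\Big\}.$$

Let $\mathsf A$ be the matrix with these $2m$ vectors as columns. Both conditional laws are explicit.

- Given $\mathsf A$, the rows of $U$ are independent $\mathcal N(0,\Omega^{-1})$ with $\Omega=I+\mathsf A\mathsf A^\top$. The marginal law of $\mathsf A$ is thus a prior on the design covariance.
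- Given $U$, the columns of $\mathsf A$ are independent, and $a_j,a_j'\sim\mathcal N(0,(U^\top U+q\ell_jI)^{-1})$. With $W=UU^\top/q$, the vectors $Ua_j$ and $Ua_j'$ have covariance $W(W+\ell_jI)^{-1}$.

Two events have probability tending to one. First, given $U$, the columns of $\mathsf A$ have covariance at most $(q\ell)^{-1}I$. Anderson's (1955) inequality and the standard bound on the norm of a Gaussian matrix give $\|\mathsf A\|^2\le2/\ell$.

Second, write $U=Z\Omega^{-1/2}$ with $Z$ standard Gaussian and independent of $\mathsf A$. Let $\Pi$ project onto the orthogonal complement of the columns of $\mathsf A$. Then

$$Z\Pi Z^\top\preceq UU^\top\preceq ZZ^\top.$$

The rank of $\Pi$ is at least $q-2m$. The Gaussian singular value bounds (Davidson and Szarek, 2001) therefore place the spectrum of $W$ in $[b_-,b_+]$.

*Step 3: two regressions.* Put $\bar\nu_j=|\nu_j|/\|\nu\|_1$ and

$$s_0^2=\tau(B\wedge1),\qquad s_1^2=s_0^2+\tau p^{-1/2},\qquad\epsilon=\tau p^{-1/2}\varrho^m,\qquad b=\frac{\epsilon\|\nu\|_1}{s_1}.$$

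Since $s_1^2\ge\tau H^2/p$, (23) and (24) give $b\le1/\ell$ and $\epsilon\le\tau$.

Under both hypotheses, let $x_1=u^\top\gamma+\varepsilon_1$, where $\gamma=b\sum_j\sqrt{\bar\nu_j}\,a_j$. Let

$$y=s_0\,u^\top\sum_j\sqrt{\bar\nu_j}\,a_j'+\varepsilon_2\quad\text{under }\mathbb P_0,$$

$$y=s_1\,u^\top\sum_j\mathrm{sgn}(\nu_j)\sqrt{\bar\nu_j}\,a_j+\varepsilon_2\quad\text{under }\mathbb P_1.$$

The errors are Gaussian with unit variances and are independent of $(U,\mathsf A)$. Their correlation is $0$ under $\mathbb P_0$ and $-\epsilon$ under $\mathbb P_1$. Thus $\beta_1=0$ under $\mathbb P_0$ and $\beta_1=-\epsilon$ under $\mathbb P_1$.

On the event $\|\mathsf A\|^2\le2/\ell$, both joint covariances of $(x,y)$ are within $C\ell^{-1/2}+\tau$ of the identity in operator norm. They belong to the model when $C_1$ is large and $\tau$ is small.

Under $\mathbb P_0$, the sources in $S_-$ have both terms in (1) equal to zero. For the other sources,

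$$I_k^{\rm coef}=\tfrac12\|\boldsymbol\beta\|^2\le s_0^2/\ell\le B,$$

$$I_k^{\rm des}\le C\big(\|\mathsf A\mathsf A^\top\|_F^2+\|\gamma\|^2\big)\le Cm/\ell^2\le D\le d_k,$$

again for large $C_1$. The null parameter therefore lies in $\Theta(B,\mathbf d)$.

*Step 4: the mixtures are close.* The law of $U$ is the same under both hypotheses. Given $U$, the observed vectors of $x_1$ and $y$ are jointly centred Gaussian. Put $\Phi=\sum_j\bar\nu_jW(W+\ell_jI)^{-1}$, so that $0\preceq\Phi\preceq I$. The two conditional covariances are

$$\begin{pmatrix}I+b^2\Phi&0\\0&I+s_0^2\Phi\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I+b^2\Phi&-\epsilon\psi(W)\\-\epsilon\psi(W)&I+s_1^2\Phi\end{pmatrix}.$$

The first dominates the identity. When the spectrum of $W$ lies in $[b_-,b_+]$, (23) bounds the Frobenius norm of their difference by

$$\sqrt n\,\big(\tau p^{-1/2}+4\epsilon\varrho^{-m}\big)\le C\tau.$$

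The Gaussian relative entropy formula and Pinsker's inequality give total variation distance at most $C\tau+o(1)$.

The reduction now yields $\sqrt p\,L^\star\ge\tau\varrho^m$. By (24),

$$m\log\varrho\ \ge\ \frac{\log(1/\phi')\,\log H}{\log(e+\log p/D)+C}-C.$$

This proves the first assertion of the theorem. Taking $\phi'$ close to $\phi_-$, and $\log p/D$ large, proves (14). The laws outside $S_-$ were fixed throughout, so revealing them changes nothing. □

For Corollary 7, take $B=0$ and every $d_k=\infty$. All contrasts vanish under $\mathbb P_0$, and $\epsilon\ge\tau p^{-1/2+c}$ with $c>0$ independent of $\tau$. The assumed concentration gives $\mathbb P_0(-\epsilon\in J)\to0$. Hence the coverage under $\mathbb P_1$ is at most $C\tau+o(1)$. Let $\tau\to0$. □

### A.5 Theorem 1 and Corollary 2

The lower bound in (4) is Theorem 6. For the upper bound, take $\varepsilon=1$ in Theorem 5, and let $S$ attain the minimum in (2). This covers $D\le c\log p$. For larger $D$ we have $\Psi\ge c\log p$, and the bound follows from $|J|\le2\kappa^2$.

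Parts (a) and (b) of the corollary follow from (4). Indeed, $\Psi=O(1)$ exactly when $D$ is polynomially small, and $\Psi=o(\log p)$ exactly when $D=o(\log p)$.

In part (c), $S_-$ is empty, $\Psi\to\infty$ and $\log p/D\to\infty$. Inequality (14) gives the lower bound with constant $\log(1/\phi_0)$. For the upper bound, retain $\lceil\phi p\rceil$ observations from a source with $\phi_k=\infty$ and apply Theorem 5. By (10), $\Lambda_S\to\log(1/\phi_0)$ as $\phi\to\infty$. Since $\phi$ and $\varepsilon$ are arbitrary, (5) follows. □
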